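# Repeated Variables Make Unions of Tree Pattern Languages Harder to Learn, but Time $2^{\tilde O(n^{1/3})}$ Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what repeated variables cost in learning unions of $k$ tree pattern languages from trees of size at most $n$. We show that unions of polynomially many arbitrary patterns are learnable on-line in time $2^{\tilde O(n^{1/3})}$, the bound of Klivans and Servedio for DNF. Repeated variables are not free, however. They raise the VC dimension from $\Theta(kn)$ to $\Theta(kn\log\min\{k,n\})$, and for every $k\ge2$ they turn the consistency problem for disjoint unions from polynomial time solvable into NP-complete.

## 1 Preliminary

We first fix the notation. Let $\Sigma$ be a fixed finite ranked alphabet containing a constant $\mathbf a$ and a symbol $\mathbf f$ of arity at least two. A *tree pattern* is a term over $\Sigma$ and variables, and a *tree* is a term without variables. The *size* of a term is its number of nodes, and $\mathcal T_n$ is the set of trees of size at most $n$, where $n\ge 2$. We write $\mathrm{pos}(t)$ for the set of positions of $t$, and $t(\alpha)$ and $t/\alpha$ for the symbol and the subterm at a position $\alpha$. Logarithms are to base 2, and $\tilde O$ hides factors polylogarithmic in $n$, $k$ and $1/\varepsilon$.

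The trees that are instances of a pattern $p$ form its *language* $L(p)$, whose indicator function is $\chi_p$. If $t\in L(p)$, then $\mathrm{pos}(p)\subseteq\mathrm{pos}(t)$. A pattern with no repeated variable is *regular*. The unions of at most $k$ tree pattern languages form the class $\mathcal{TPL}^k$, and those defined by regular patterns form $\mathcal{TPL}^k_{reg}$.

Every nonempty finite set $S$ of trees has a *least general generalization* $\mathrm{lgg}(S)$ [15, 16]. Its language contains $S$, and it is an instance of every $p$ with $S\subseteq L(p)$. It is obtained by keeping the common top part of the trees and replacing each tuple of disagreeing subtrees by a variable, the same variable for equal tuples.

We abbreviate $\mathbf f(s,t,\mathbf a,\dots,\mathbf a)$ to $\mathbf f(s,t)$, and define *bits* and *lists* by
$$\mathbf 0=\mathbf a,\qquad \mathbf 1=\mathbf f(\mathbf a,\mathbf a),\qquad \langle t_1,\dots,t_m\rangle=\mathbf f(t_1,\mathbf f(t_2,\dots\mathbf f(t_m,\mathbf a)\dots)).$$
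A list of $m$ bits has size $O(m)$.

Arimura [1] proved that the consistency problems for both $\mathcal{TPL}^k$ and $\mathcal{TPL}^k_{reg}$ are NP-complete for $k\ge2$. His reduction from $k$-term DNF is designed so that repeated variables can be eliminated from any solution. Thus all the hardness found there is inherited from DNF. Our question is *whether repeated variables add any difficulty of their own, and how much*. We consider running time in Section 2, the number of examples in Section 3, and consistency in Section 4.

We need the following symmetrized form of the approximation of the OR function.

**Theorem 1 (Buhrman et al. [4])** *For every integer $w\ge1$ and every $0<\gamma\le1/3$, there is a real polynomial $P$ of degree at most $d=\min\{w,O(\sqrt{w\log(1/\gamma)})\}$ such that $|P(0)-1|\le\gamma$ and $|P(v)|\le\gamma$ for $v=1,\dots,w$.*

## 2 Unions of many tree patterns are learnable in time $2^{\tilde O(n^{1/3})}$

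In *on-line learning*, a target is fixed in advance, and the learner knows $n$ and $k$. In each trial an adversary presents a tree in $\mathcal T_n$, the learner predicts whether it is in the target, and the answer is revealed. The adversary may see all past coin tosses of the learner. Put
$$M(n,K)=K\cdot n^{\,n^{1/3}\log^{2/3}(nK)} .$$
The following is our main theorem.

**Theorem 2** *There is a randomized on-line algorithm for $\mathcal{TPL}^k$ whose time per trial and expected total number of mistakes are $M(n,k)^{O(1)}$. For $k=n^{O(1)}$, this is $2^{\tilde O(n^{1/3})}$.*

We derive it from a game. In round $i$, the player receives $x_i\in\mathcal T_n$, outputs a number $z_i$, and then receives $s_i\in\{-1,0,1\}$.

**Lemma 3** *Let $K$ and $1/\varepsilon$ be positive integers. There are a number $T=M(n,K/\varepsilon)^{O(1)}$ and a randomized player, running in time $T^{O(1)}$, with the following property. For every fixed $F=c_0+\sum_{j\ge1}c_j\chi_{p_j}$ with $\sum_{j\ge0}|c_j|\le K$, and every adversary,*
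$$\mathbf E\sum_{i=1}^T s_i\,(z_i-F(x_i))\le\varepsilon T .$$

**Proof.** We use two kinds of *tests over* a tree $t\in\mathcal T_n$.

- For $\alpha\in\mathrm{pos}(t)$, a tree $x$ passes the *symbol test* $\alpha$ if $\alpha\in\mathrm{pos}(x)$ and $x(\alpha)=t(\alpha)$.
- For distinct $\alpha,\beta\in\mathrm{pos}(t)$, it passes the *equality test* $\{\alpha,\beta\}$ if $\alpha,\beta\in\mathrm{pos}(x)$ and $x/\alpha=x/\beta$.

There are at most $n^2$ tests over $t$. If $t\in L(p)$, the *tests of $p$* are the symbol tests at its nonvariable positions and the equality tests between consecutive occurrences of each variable. There are at most $n$ of them, and each position lies in at most two of these equality tests. Let $v_p(x)$ be the number of tests of $p$ that $x$ fails. Then $x\in L(p)$ iff $v_p(x)=0$.

An *anchor* is a nonempty sequence $A=(t_1,\dots,t_l)$ of trees in $\mathcal T_n$. Let $C(A)$ be the set of symbol tests over $t_1$ passed by all members of $A$. Call $\alpha,\beta\in\mathrm{pos}(t_1)$ equivalent if $\alpha=\beta$ or all members of $A$ pass $\{\alpha,\beta\}$, and let $[\alpha]_A$ be the class of $\alpha$. Define
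$$\Phi(A)=|C(A)|+2\sum_{\alpha\in\mathrm{pos}(t_1)}\log|[\alpha]_A|,\qquad \Delta(A,x)=\Phi(A)-\Phi(Ax),$$
where $Ax$ is $A$ with $x$ appended. Note that $0\le\Phi(A)\le3n\log n$. The quantity $\Delta(A,x)$ can be computed without knowing $p$, and it bounds $v_p(x)$.

**Claim 1.** If all members of $A$ are in $L(p)$, then $v_p(x)\le\Delta(A,x)$ for every $x\in\mathcal T_n$.

*Proof for Claim 1.* Each symbol test of $p$ failed by $x$ lies in $C(A)\setminus C(Ax)$.

Appending $x$ splits each class of $A$ into subclasses. Choose a largest subclass in each class, and call the positions outside the chosen subclasses *moved*. The class of a moved position shrinks to at most half its size, and no class grows. So the second term of $\Phi$ drops by at least twice the number of moved positions.

An equality test of $p$ failed by $x$ joins two positions that are equivalent for $A$ but not for $Ax$. One of them is moved, and each moved position lies in at most two such tests. Adding the two counts proves the claim. (*End of the proof for Claim 1*)

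We now describe the player. Let
$$\lambda=\log\frac{nK}{\varepsilon},\quad w=\lceil n^{2/3}\lambda^{1/3}\rceil,\quad r=1+\Big\lfloor\frac{3n\log n}{w}\Big\rfloor,\quad \gamma=\frac{\varepsilon}{3K},\quad m=\frac{3Kr}{\varepsilon}.$$
Take $P$ and $d$ from Theorem 1, and put
$$N=1+(m+1)^r(n^2+1)^d,\quad U=2K(2n+1)^d,\quad B=9NU^2/\varepsilon^2,\quad T=mB.$$
Then $\log T=O(r\lambda+d\log n)=O(\lambda+n^{1/3}\lambda^{2/3}\log n)$, as required.

The game is divided into $m$ *epochs* of $B$ rounds. The player keeps a list $R$ of trees, initially empty. At the end of each epoch, it chooses one of the $B$ rounds uniformly at random and appends the tree of that round to $R$.

During an epoch, its *features* are the constant 1 and the indicator functions of the conditions
$$\Delta(A,x)\le w\ \text{ and }\ x\text{ fails every test in }S.$$
Here $A$ ranges over the nonempty subsequences of $R$ of length at most $r$, and $S$ ranges over the sets of at most $d$ tests over the first tree of $A$. The features form a vector $\varphi(x)$ with at most $N$ entries. Each entry is computable in polynomial time, since $2^{\Phi(A)}$ is an integer with $O(n\log n)$ bits.

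The player starts each epoch with the weight vector $h=0$. In round $i$, it outputs $z_i=h\cdot\varphi(x_i)$ and then replaces $h$ by $h-\eta s_i\varphi(x_i)$, where $\eta=\varepsilon/(3N)$. The total time is $T^{O(1)}$.

For any vector $u$, this update changes $\|h-u\|_2^2$ by at most
$$-2\eta s_i(z_i-u\cdot\varphi(x_i))+\eta^2N.$$
Summing over one epoch, we obtain for $\|u\|_2\le U$
$$\sum_i s_i(z_i-u\cdot\varphi(x_i))\le\frac{U^2}{2\eta}+\frac{\eta NB}{2}=\frac{\varepsilon B}{3}.\tag{1}$$

It remains to approximate $F$ by the features.

**Claim 2.** Fix a pattern $p$. In each epoch there is a linear combination $g_p$ of the features, with coefficients of total absolute value at most $2(2n+1)^d$, such that
$$\mathbf E\sum_{i=1}^T|g_p(x_i)-\chi_p(x_i)|\le\gamma T+rB,$$
where each round uses the $g_p$ of its epoch.

*Proof for Claim 2.* For the analysis only, we maintain a subsequence $A$ of $R$, initially empty. Call $x$ *novel* if $x\in L(p)$ and either $A$ is empty or $\Delta(A,x)>w$. When the tree appended to $R$ is novel, we also append it to $A$. Each such step after the first lowers $\Phi(A)$ by more than $w$. Hence $A$ never has more than $r$ members.

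If an epoch has $\nu$ rounds with novel trees, then, conditioned on the play so far, $A$ grows at its end with probability $\nu/B$. Therefore the expected total number of rounds with novel trees is at most $rB$.

Put $g_p(x)=P(v_p(x))$ if $A$ is nonempty and $\Delta(A,x)\le w$, and put $g_p(x)=0$ otherwise. In the first case $v_p(x)\le w$ by Claim 1, so $|g_p(x)-\chi_p(x)|\le\gamma$. In the second case the error is 1 if $x$ is novel and 0 otherwise. This proves the inequality.

Finally, Newton's formula gives
$$P(v)=\sum_{j=0}^d a_j\binom vj,\qquad a_j=\sum_{l=0}^j(-1)^{j-l}\binom jl P(l).$$
Since $d\le w$, we have $|a_j|\le2^{j+1}$. The number $\binom{v_p(x)}j$ counts the $j$-element sets of tests of $p$ all of which $x$ fails. Thus $g_p$ is a combination of features with total weight at most $\sum_{j\le d}2^{j+1}n^j\le2(2n+1)^d$. (*End of the proof for Claim 2*)

In each epoch, $c_0+\sum_jc_jg_{p_j}$ equals $u\cdot\varphi$ for some $u$ with $\|u\|_2\le\|u\|_1\le U$. By (1) and Claim 2,
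$$\mathbf E\sum_{i=1}^Ts_i(z_i-F(x_i))\le\frac{\varepsilon T}3+K(\gamma T+rB)=\varepsilon T.\qquad\square$$

**Proof of Theorem 2.** Let the target be $\bigcup_jL(p_j)$. We apply Lemma 3 with $F=2\sum_j\chi_{p_j}-1$, $K=2k+1$ and $\varepsilon=1/2$. If $\sigma\in\{-1,1\}$ is the label of $x$, then $\sigma F(x)\ge1$.

Given $x$, the learner computes the number $z$ that the player would output, and predicts positive iff $z\ge0$. If this is correct, the state of the player is left unchanged. Otherwise the trial is played as a round with $s=-\sigma$. In such a round $sz\ge0$, and so $s(z-F(x))\ge1$. After $T$ rounds, the learner starts a new game.

We may assume that the adversary is deterministic. The learner tosses coins only when a round is played, so the history determines the next mistaken trial, if there is one. If there is none, we complete the game in the analysis by rounds with $s=0$. This defines an adversary for the game.

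By Lemma 3, the expected number of mistakes in one game is at most $T/2$. By Markov's inequality, the game reaches $T$ mistakes with probability at most $1/2$. Both statements hold conditioned on the earlier games. Hence the expected total number of mistakes is at most $\sum_{j\ge0}2^{-j}T/2=T$. $\square$

**Example 1** Counting generalization steps cannot replace $\Phi$. Let $A$ consist of the lists $\langle\mathbf 0,\dots,\mathbf 0\rangle$ and $\langle\mathbf 1,\dots,\mathbf 1\rangle$ of length $2l$, and let $x=\langle\mathbf 0,\mathbf 1,\dots,\mathbf 0,\mathbf 1\rangle$. Adding $x$ changes the lgg by a single step, from $\langle y,\dots,y\rangle$ to $\langle y,y',\dots,y,y'\rangle$. Yet $x$ fails $l$ tests of $\langle y_1,y_1,\dots,y_l,y_l\rangle$, whose language contains $A$. Here one class of $2l$ positions is halved, so $\Delta(A,x)=4l$.

**Corollary 4** *With unrestricted hypotheses, $\mathcal{TPL}^k$ is PAC-learnable in time $M(n,k)^{O(1)}\mathrm{poly}(1/\varepsilon,\log(1/\delta))$.*

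**Proof.** Run the learner on $\lceil4T/\varepsilon\rceil$ random examples. Its predictor at a uniformly random trial has expected error at most $\varepsilon/4$, and hence error at most $\varepsilon/2$ with probability at least $1/2$. Repeat this $O(\log(1/\delta))$ times and select the best predictor on fresh examples. $\square$

The method also handles labels that no union explains. Here the adversary fixes an arbitrary label $b_i\in\{0,1\}$ together with $x_i$.

**Corollary 5** *Let $k\le n^2$. For some $T=2^{\tilde O((kn)^{1/3})}$, there is a randomized algorithm running in time $T^{O(1)}$ whose number of mistakes in $T$ trials exceeds that of any fixed $L\in\mathcal{TPL}^k$ by at most $\varepsilon T$ in expectation.*

**Proof.** Assume that $1/\varepsilon$ is an integer, and let $L=\bigcup_jL(p_j)$. Take $P$ from Theorem 1 with $w=k$ and $\gamma=\varepsilon/3$. Then $F=1-P(\sum_j\chi_{p_j})$ is within $\varepsilon/3$ of the indicator of $L$. By unification, an intersection of tree pattern languages is empty or is a tree pattern language. So Newton's formula puts $F$ in the form required by Lemma 3, with $\log K=\tilde O(\sqrt k)$.

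Apply the lemma with $\varepsilon/3$. Then $\log T=\tilde O(\sqrt k+(kn)^{1/3})=\tilde O((kn)^{1/3})$. Predict 1 with probability $z_i$ truncated to $[0,1]$, and let $s_i$ be the sign of $z_i-b_i$. The probability of a mistake is at most
$$|z_i-b_i|\le|F(x_i)-b_i|+s_i(z_i-F(x_i)).$$
Summing over $i$ gives the result. $\square$

Goldman and Kwek [10] gave an efficient on-line algorithm for constant $k$. For polynomially many patterns, the best bound we know from earlier methods is $2^{\tilde O(\sqrt n)}$, by Theorem 1 with $w=n$. Klivans and Servedio [12] obtained the exponent $1/3$ for DNF. Diakonikolas, Kane and Ren [7] and Chen, Patel and Servedio [5] obtained it for agnostic learning of conjunctions from random examples.

From [5, 7] we take the idea of guessing a few examples and using a low degree polynomial on the inputs close to them. Their arguments count Boolean coordinates, of which there would be $\Theta(n^2)$ here. Claim 1 avoids this loss by the smaller-half accounting familiar from partition refinement, and the epochs remove the need for random examples. Inequality (1) is the usual bound for on-line gradient descent [17].

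## 3 The class $\mathcal{TPL}^k$ needs more examples than $\mathcal{TPL}^k_{reg}$

If time is ignored, the optimal number of examples for PAC-learning a class of VC dimension $D$ is $\Theta((D+\log(1/\delta))/\varepsilon)$ [11]. We determine $D$ for both classes.

**Theorem 6** *There is a constant $c>0$ such that, for all large $n$ and $2\le k\le2^{cn}$, the VC dimension on $\mathcal T_n$ is $\Theta(kn)$ for $\mathcal{TPL}^k_{reg}$ and $\Theta(kn\log\min\{k,n\})$ for $\mathcal{TPL}^k$.*

**Proof.** We begin with the upper bounds. Only patterns of size at most $n$ matter. Up to renaming, there are $2^{O(n\log n)}$ of them, and $2^{O(n)}$ are regular. This gives $O(kn\log n)$ and $O(kn)$, respectively.

Suppose that single patterns shatter $\{x_1,\dots,x_D\}$. Then $\mathrm{lgg}\{x_1,\dots,x_i\}$ is a proper instance of $\mathrm{lgg}\{x_1,\dots,x_{i+1}\}$ for each $i<D$. The size minus the number of distinct variables strictly decreases under proper generalization [16], so $D\le n+1$. The $k$-fold unions of a class of dimension $D$ have dimension $O(Dk\log k)$ [3]. This gives $O(kn\log k)$.

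For the lower bounds, choose $m=\Theta(n)$ so that all lists of at most $2m$ bits are in $\mathcal T_n$, and choose $c$ with $cn\le m$. Fix $k$ distinct sequences of $m$ bits, called *tags*. Consider the $km$ lists consisting of a tag followed by $m$ bits, exactly one of which is $\mathbf 1$. To select any subset of them, use one pattern for each tag, with distinct variables at the selected coordinates and $\mathbf 0$ at the others. So both classes have dimension $\Omega(kn)$.

It remains to gain the factor $g=\lfloor\frac15\log\min\{k,n\}\rfloor$, and we may assume that $g$ exceeds a large constant. Put $q=4^g$, and let $H$ be the complete $g$-partite graph with parts $V_1,\dots,V_g$ of size $q$.

A *block* has one coordinate for each vertex of $H$, and one for each pair $(u,i)$ with $1\le u\le q/64$ and $1\le i\le g$. We use lists consisting of one of $\lfloor k/q^2\rfloor$ tags followed by $\lfloor m/(2gq)\rfloor$ blocks. An *index* is a triple $(\tau,h,u)$ of a tag, a block and a number $1\le u\le q/64$.

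For an index and an edge $e=\{v,v'\}$ of $H$ with $v\in V_i$ and $v'\in V_{i'}$, define the list $x(\tau,h,u,e)$ as follows. It has tag $\tau$, it has $\mathbf 1$ at the four coordinates $v,v',(u,i),(u,i')$ of block $h$, and it has $\mathbf 0$ at all other block coordinates. Let $X$ be the set of these lists. Since $q^2\le k$ and $gq=o(n)$,
$$|X|=\Big\lfloor\frac k{q^2}\Big\rfloor\Big\lfloor\frac m{2gq}\Big\rfloor\frac q{64}\binom g2q^2=\Omega(kng).$$

A subset $Y\subseteq X$ specifies a spanning subgraph $G_{\tau,h,u}$ of $H$ for each index. Call a spanning subgraph *good* if, for every $0\le s<g$, any $s$ vertices from distinct parts have between $(1-1/g)q2^{-s}$ and $(1+1/g)q2^{-s}$ common neighbors in each other part. Call $Y$ good if all its graphs are good.

By the Chernoff bound, a uniformly random spanning subgraph fails to be good with probability at most $2g(q+1)^g\exp(-2^g/(3g^2))\le1/2$. There are $|X|/(\binom g2q^2)\le|X|/104$ indices. Hence at least $2^{|X|-|X|/104}$ sets $Y$ are good.

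**Claim.** For every good $Y$, there is $L\in\mathcal{TPL}^k$ such that $L\cap X\subseteq Y$ and $|L\cap X|\ge|X|/52$.

*Proof for Claim.* Put $Z_s=\prod_{j=s}^{g-1}q2^{-j}$. Adding vertices part by part shows that each $s$-clique of a good graph lies in between $Z_s/4$ and $3Z_s$ cliques of size $g$. This includes the case $s=0$. Thus a uniformly random $g$-clique contains a given vertex with probability at most $12/q$. It contains a given edge of the graph with probability at least $1/(6q^2)$.

We construct a random list pattern with tag $\tau$. For all $h$ and $u$, independently choose a uniformly random $g$-clique $Q_{h,u}$ of $G_{\tau,h,u}$. In block $h$, put a variable $y_{h,v}$ at each vertex coordinate $v$. At the coordinate $(u,i)$, repeat the variable $y_{h,v}$ of the vertex $v\in Q_{h,u}\cap V_i$.

The list $x(\tau,h,u,\{v,v'\})$ is an instance of this pattern iff $v,v'\in Q_{h,u}$ and neither vertex lies in $Q_{h,u'}$ for any $u'\ne u$. Indeed, the first condition says that the two $\mathbf 1$'s at pair coordinates share their variables with $v$ and $v'$. The second says that no $\mathbf 0$ does. Hence the pattern matches no member of $X\setminus Y$. It matches each member of $Y$ with tag $\tau$ with probability at least
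$$\frac1{6q^2}\Big(1-2\cdot\frac{12}q\cdot\frac q{64}\Big)\ge\frac1{12q^2}.$$

Take $q^2$ independent patterns for each tag, at most $k$ in all. Each member of $Y$ is covered with probability at least $1-\exp(-1/12)>1/13$. Goodness with $s=1$ gives $|Y|\ge|X|/4$, so some outcome covers at least $|X|/52$ lists. (*End of the proof for Claim*)

A set of size at least $|X|/52$ is contained in at most $2^{|X|-|X|/52}$ sets $Y$. Therefore there are at least $2^{|X|/104}$ distinct sets $L\cap X$ with $L\in\mathcal{TPL}^k$. By Sauer's lemma, their number is at most $(3|X|/D)^D$, where $D$ is the VC dimension on $X$. Hence $D=\Omega(|X|)=\Omega(kng)$. $\square$

Arimura, Ishizaka and Shinohara [2] showed that $\Omega(kn)$ membership and equivalence queries are needed to learn unions of $k$ tree patterns. Theorem 6 and an argument of Maass and Turán [13] improve this bound.

**Corollary 7** *For $n$ and $k$ as in Theorem 6, every deterministic exact learner for $\mathcal{TPL}^k$ needs $\Omega(kn\log\min\{k,n\})$ membership and equivalence queries in total, even if all counterexamples are in $\mathcal T_n$.*

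**Proof.** Take $2^D$ targets that shatter a set of $D$ trees in $\mathcal T_n$. While more than $2^{0.82D}$ targets remain, subadditivity of entropy gives a tree of the set that belongs to between $1/4$ and $3/4$ of them. Answer an equivalence query by this tree, and a membership query by the majority. At least a quarter of the targets survive each query, so $\Omega(D)$ queries are needed. $\square$

The factor $\log k$ for $k$-fold unions was shown to be necessary for a specially constructed class by Eisenstat and Angluin [9], and for halfspaces by Csikós, Mustafa and Kupavskii [6].

## 4 Disjoint unions are hard to learn only with repeated variables

Let $\mathcal{DTPL}^k$ be the class of unions of at most $k$ *pairwise disjoint* tree pattern languages, and define $\mathcal{DTPL}^k_{reg}$ in the same way with regular patterns. We consider the following problem.

> **CONSISTENCY($\mathcal C$)**
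> **Instance:** Finite sets $Pos$ and $Neg$ of trees.
> **Question:** Does some member of $\mathcal C$ contain all of $Pos$ and none of $Neg$?

As in Pitt and Valiant [14], we reduce from a coloring problem. A hypergraph is *$c$-colorable* if its vertices can be given $c$ colors with no edge monochromatic.

**Theorem 8 (Dinur, Regev and Smyth [8])** *For every constant $c\ge2$, it is NP-hard to distinguish 2-colorable 3-uniform hypergraphs from those that are not $c$-colorable.*

**Theorem 9** *Let $k\ge2$ be fixed. Then* CONSISTENCY($\mathcal{DTPL}^k_{reg}$) *is in P, while* CONSISTENCY($\mathcal{DTPL}^k$) *is NP-complete.*

**Proof.** We may assume that $Pos\neq\emptyset$ and that each pattern of a solution matches a positive example.

First let $p_1,\dots,p_l$ be a regular solution. Two regular patterns have a common instance unless they carry different function symbols at some position. Choose such a position $\alpha_{ij}=\alpha_{ji}$ for each pair $p_i,p_j$. A positive example is in $L(p_i)$ iff it carries the symbol $p_i(\alpha_{ij})$ at $\alpha_{ij}$ for every $j\ne i$. So these positions and symbols determine the sets $S_i=Pos\cap L(p_i)$.

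Let $q_i$ be $\mathrm{lgg}(S_i)$ with all variable occurrences renamed apart. Since $p_i$ is regular, $S_i\subseteq L(q_i)\subseteq L(p_i)$. Thus $q_1,\dots,q_l$ is also a solution. The chosen positions and symbols occur in $Pos$, so for fixed $k$ there are polynomially many choices. We try them all and check each resulting candidate.

The second problem is in NP, because the patterns are no larger than the examples and disjointness is decided by unification. For hardness, take a 3-uniform hypergraph on $\{1,\dots,m\}$. For a vertex set $J$ of odd size, let $x_J=\langle b_0,\dots,b_m\rangle$ be the list of bits with $b_0=\mathbf 0$ and with $b_i\ne b_{i-1}$ iff $i\in J$. Note that $b_m=\mathbf 1$. The positive examples are the lists $x_{\{i\}}$, and the negative examples are the lists $x_e$ for the edges $e$.

For a nonempty vertex set $A=\{i_1<\dots<i_l\}$, define $p_A=\langle t_0,\dots,t_m\rangle$ by
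$$t_i=\begin{cases}\mathbf 0&\text{if }i<i_1,\\ y_j&\text{if }i_j\le i<i_{j+1},\\ \mathbf 1&\text{if }i\ge i_l.\end{cases}$$

**Claim.** (a) $x_J\in L(p_A)$ iff $J\subseteq A$. (b) If $A\cap A'=\emptyset$, then $L(p_A)\cap L(p_{A'})=\emptyset$. (c) $p_A=\mathrm{lgg}\{x_{\{i\}}:i\in A\}$.

*Proof for Claim.* The instances of $p_A$ are the lists of length $m+1$ that begin with $\mathbf 0$, end with $\mathbf 1$, and change their entry only at steps in $A$. This gives (a). A common instance in (b) could change nowhere, which is impossible. For (c), the examples agree in the entries $i<i_1$ and $i\ge i_l$. For $i_j\le i<i_{j+1}$, their $i$-th entries form the tuple of $j$ ones followed by $l-j$ zeros. These tuples differ for different $j$, and $\mathbf 0$ and $\mathbf 1$ have different root symbols. (*End of the proof for Claim*)

If the hypergraph is 2-colorable, then by (a) and (b) the patterns $p_A$ of the nonempty color classes define a consistent member of $\mathcal{DTPL}^2$.

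Conversely, suppose that a union of $c$ patterns, disjoint or not, is consistent. Color each vertex $i$ by a pattern that matches $x_{\{i\}}$. If an edge $e$ had the single color $p$, then (a) and (c) would give $x_e\in L(p_e)\subseteq L(p)$, a contradiction. So the hypergraph is $c$-colorable. Theorem 8 with $c=k$ completes the proof. $\square$

**Example 2** For $m=4$, the color classes $\{1,3\}$ and $\{2,4\}$ give $\langle\mathbf 0,y,y,\mathbf 1,\mathbf 1\rangle$ and $\langle\mathbf 0,\mathbf 0,y',y',\mathbf 1\rangle$. No position carries different function symbols in the two patterns. Still they are disjoint, since a common instance would need $\mathbf 0=y=y'=\mathbf 1$.

**Corollary 10** *For every fixed $k$, the class $\mathcal{DTPL}^k_{reg}$ is PAC-learnable in polynomial time with hypotheses from the same class. Unless RP = NP, there is no constant $c$ for which $\mathcal{DTPL}^2$ is PAC-learnable in polynomial time with hypotheses from $\mathcal{TPL}^c$.*

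**Proof.** A class of polynomial VC dimension is learnable if consistent hypotheses can be found in polynomial time [3]. This gives the first statement. For the second, run the supposed learner on the uniform distribution over the sample constructed above, with $\varepsilon<1/|Pos\cup Neg|$. If the hypergraph is 2-colorable, it returns a consistent hypothesis with high probability. If the hypergraph is not $c$-colorable, no consistent hypothesis exists. By Theorem 8, this gives RP = NP. $\square$

## 5 Discussion

Theorems 6 and 9 show that repeated variables bring difficulties that regular patterns do not have. Theorem 2 limits their effect on running time when the hypotheses are unrestricted. Its proof only compares symbols, so it also applies to alphabets that grow with the input, such as the one in [1].

We do not claim that the exponent $1/3$ is optimal. A $k$-term DNF on $m$ variables is a union of $k$ regular list patterns of size $O(m)$, so any improvement would carry over to DNF. In the other direction, treating every test as a Boolean variable squares the number of variables, and so doubles the exponent of a DNF algorithm. We do not know whether there is a reduction to DNF that uses only $\tilde O(n)$ variables, or whether Theorem 2 holds for a deterministic learner.

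## References

[1] H. Arimura. Unions of a bounded number of tree pattern languages are hard to learn. RIFIS-TR-CS-81, Kyushu University, 1994.

[2] H. Arimura, H. Ishizaka, and T. Shinohara. Learning unions of tree patterns using queries. *Theoretical Computer Science*, Vol. 185, No. 1, pp. 47–62, 1997. Preliminary version in *Proc. ALT*, 1995.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *JACM*, Vol. 36, No. 4, pp. 929–965, 1989.

[4] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *Proc. FOCS*, pp. 358–368, 1999.

[5] X. Chen, S. Patel, and R. A. Servedio. A mysterious connection between tolerant junta testing and agnostically learning conjunctions. Preprint, 2025.

[6] M. Csikós, N. H. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*, Vol. 20, 2019.

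[7] I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

[8] I. Dinur, O. Regev, and C. Smyth. The hardness of 3-uniform hypergraph coloring. *Combinatorica*, Vol. 25, No. 5, pp. 519–535, 2005.

[9] D. Eisenstat and D. Angluin. The VC dimension of $k$-fold union. *Information Processing Letters*, Vol. 101, No. 5, pp. 181–184, 2007.

[10] S. A. Goldman and S. S. Kwek. On learning unions of pattern languages and tree patterns in the mistake bound model. *Theoretical Computer Science*, Vol. 288, No. 2, pp. 237–254, 2002.

[11] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR*, Vol. 17, 2016.

[12] A. R. Klivans and R. A. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *JCSS*, Vol. 68, No. 2, pp. 303–318, 2004.

[13] W. Maass and G. Turán. Lower bound methods and separation results for on-line learning models. *Machine Learning*, Vol. 9, pp. 107–145, 1992.

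[14] L. Pitt and L. G. Valiant. Computational limitations on learning from examples. *JACM*, Vol. 35, No. 4, pp. 965–984, 1988.

[15] G. D. Plotkin. A note on inductive generalization. *Machine Intelligence*, Vol. 5, pp. 153–163, 1970.

[16] J. C. Reynolds. Transformational systems and the algebraic structure of atomic formulas. *Machine Intelligence*, Vol. 5, pp. 135–151, 1970.

[17] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *Proc. ICML*, pp. 928–936, 2003.
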